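\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{remark}[defi]{Remark}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{example}[defi]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\DF}{\mathcal{F}}
\newcommand{\FDR}{\mathrm{FDR}}
\numberwithin{equation}{section}

\begin{document}

\title{An exact finite sample FDR formula for step down tests with binomial critical values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The step down test of Gavrilov, Benjamini and Sarkar uses the critical values $\beta_i=\frac{i\alpha}{n+1-i(1-\alpha)}$. Benditkis and Janssen found an exact formula for its expected number of false rejections. We ask which critical values play the same role for the false discovery rate (FDR) itself. The answer is the sequence of roots $\gamma_i$ of $P(B_t\geqslant i)=\alpha P(B_t\geqslant i-1)$, where $B_t$ is binomial with parameters $n$ and $t$. Every $\gamma_i$ is strictly larger than $\beta_i$. With $n_1$ false hypotheses and $R$ rejections, the new step down test satisfies $\FDR\leqslant\alpha-\alpha\frac{n_1}{n}P(R=n)$ under independence and under conditional super-martingale dependence. Equality holds for all Dirac uniform configurations. For $\alpha\leqslant\frac12$ we also determine the room that is left. No critical value outside a final block of length $n^{2/3+\varepsilon}$ can be raised by more than $\exp(-cn^{3\varepsilon})$. In contrast, the number of final critical values that can be replaced by one is of the exact order $n^{2/3}$.
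\end{abstract}

\tableofcontents

\section{Introduction}
The linear step up test of Benjamini and Hochberg \cite{BH} leaves part of the FDR level $\alpha$ unused when many hypotheses are false. Finner et al.\ \cite{FDR09} removed this loss in the limit by their asymptotically optimal rejection curve. Its standard finite sample version is the step down test with
\begin{align}\label{beta}
\beta_i=\frac{i\alpha}{n+1-i(1-\alpha)},\quad i\leqslant n,
\end{align}
for which Gavrilov et al.\ \cite{GBS} proved FDR control under independence.

Benditkis and Janssen \cite[Section 2.2]{BJ} showed that these values fit the number $V$ of false rejections exactly. If the $n_1$ false hypotheses have p-value zero and the other p-values are independent and uniform, then
\begin{align}\label{enfr}
\E[V]=\frac{\alpha}{1-\alpha}(n_1+1)-\frac{\alpha}{1-\alpha}(n+1)P(R=n),
\end{align}
where $R$ counts all rejections. The last term is usually negligible. The fit is less good for the FDR, since by \cite[Section 2.4]{BJ} one may raise $\beta_1$ to the \v{S}id\'ak value $1-(1-\alpha)^{1/n}$. This leads to our question. \emph{Which critical values do for the FDR what the $\beta_i$ do for $\E[V]$?}

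Let $B_t$ be binomial with parameters $n$ and $t$. Then $\beta_i$ is the root of $P(B_t=i)=\alpha P(B_t=i-1)$. It turns out that point probabilities have to be replaced by tails. Let $\gamma_i$ be the root $t\in(0,1)$ of
\begin{align}\label{gamma}
P(B_t\geqslant i)=\alpha P(B_t\geqslant i-1).
\end{align}
Our results are of two kinds.
\begin{itemize}
\item The step down test based on $(\gamma_i)_i$ controls the FDR and obeys an exact formula analogous to (\ref{enfr}). It starts at the \v{S}id\'ak value, and $\gamma_i>\beta_i$ holds for all $i$. Hence it improves the tests of \cite{GBS} and \cite{BJ} uniformly.
\item Further enlargement is essentially confined to the last $n^{2/3}$ critical values, and there it is indeed possible.
\end{itemize}

Calibration at Dirac type configurations is an old idea. It was carried out by numerical recursions in Troendle \cite{Tr} and Somerville \cite{So}. Finner et al.\ \cite{FGD} studied it for step-up-down tests and reported that the equations are numerically very sensitive. A calibration does not by itself prove FDR control, because the FDR of a step down test is not monotone in the false p-values, see Benditkis et al.\ \cite{BHJ} and the discussion of least favourable configurations in Blanchard et al.\ \cite{BDRV}. For more on enlarged critical values, \cite{BJ} refers to Chapter 4 of Benditkis \cite{Be}, which we have not consulted. Uniform improvements of the linear step up test and of its plug-in versions are due to Solari and Goeman \cite{SG}, Goeman \cite{Go} and Ignatiadis et al.\ \cite{IWR}. We have not found the values (\ref{gamma}) in the literature.

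Section \ref{sec:sd} contains the FDR bound and the exact formula. Section \ref{sec:lim} deals with further improvements. All proofs are given in Section \ref{sec:proofs}, and the Appendix illustrates the dependence assumption.

\medskip
\noindent{\bf Basics.}
Fix $n\geqslant2$ and $0<\alpha<1$. The p-values $p_1,\dots,p_n$ belong to $n_0\geqslant1$ true hypotheses with index set $I_0$ and to $n_1=n-n_0$ false hypotheses with index set $I_1$. We speak of true and false p-values and put
\[
V(t)=\sum_{i\in I_0}\1(p_i\leqslant t),\quad S(t)=\sum_{i\in I_1}\1(p_i\leqslant t),\quad R(t)=V(t)+S(t).
\]
The step down (SD) test with critical values $0<\alpha_1\leqslant\dots\leqslant\alpha_n\leqslant1$ rejects the hypotheses with the $R$ smallest p-values, where
\[
R=\max\{i:p_{j:n}\leqslant\alpha_j\text{ for all }j\leqslant i\},\qquad\max\emptyset=0.
\]
Following \cite{BJ} we work with the stopping time $\sigma=\alpha_{(R+1)\wedge n}$. We have $R=R(\sigma)$, and $V=V(\sigma)$ is the number of false rejections. Then $\FDR=\E[V/R]$ with $0/0=0$. Two models are considered.
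\begin{itemize}
\item[(BIA)] The true p-values are independent of each other and of the vector $(p_i)_{i\in I_1}$, and $P(p_i\leqslant t)\leqslant t$ for $i\in I_0$ and $t\in[0,1]$.
\item[(M)] There is a filtration $(\DF_t)_{t\in[0,1)}$ for which the false p-values are $\DF_0$-measurable and $M(t)=\frac{V(t)-n_0t}{1-t}$ is a super-martingale with $M(0)=0$.
\end{itemize}
Assumption (M) is the super-martingale dependence of \cite{BJ}, taken conditionally on the false p-values and on the whole interval $[0,1)$. In the Dirac uniform configuration DU$(n_1)$, $0\leqslant n_1<n$, the false p-values are zero and the true ones are independent and uniform on $(0,1)$.

\section{Results for SD tests with binomial critical values}\label{sec:sd}

\subsection{A local FDR estimator}
Write $q(t)=\frac{t}{1-t}$. For $0\leqslant r\leqslant n$ and $0<t<1$ let
\begin{align}\label{H}
H_t(r)=\frac{P(B_t\geqslant r)}{P(B_t=r)}=\sum_{l=0}^{n-r}\ \prod_{j=1}^{l}\Big(\frac{n-r-j+1}{r+j}\,q(t)\Big),
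\end{align}
and let $H_0(r)=1$. We define
\[
a_t(r)=1-\frac1{H_t(r)}=P(B_t>r\mid B_t\geqslant r),\qquad \hat a(t)=a_t(R(t)).
\]
The statistic $\hat a(t)$ takes the place of the estimator $q(t)\frac{n-R(t)}{R(t)+1}$ used in \cite{BJ}. Equation (\ref{gamma}) says that $a_{\gamma_i}(i-1)=\alpha$.

\begin{lemma}\label{lem:cv}
Equation (\ref{gamma}) has exactly one root $\gamma_i\in(0,1)$. Put $\rho=\frac{\alpha}{1-\alpha}$.
\begin{itemize}
\item[(a)] We have $1-(1-\alpha)^{1/n}=\gamma_1<\dots<\gamma_n=\frac{n\alpha}{1+(n-1)\alpha}$. Moreover, $t\leqslant\gamma_i$ iff $a_t(i-1)\leqslant\alpha$.
\item[(b)] For all $i\leqslant n$,
\[
\beta_i<\frac{i\alpha}{n-(i-1)(1-\alpha)}\leqslant\gamma_i<\frac{(i+\rho)\alpha}{n-(i-1)(1-\alpha)}.
\]
\item[(c)] If $\alpha\leqslant\frac12$, then $\beta_i<\gamma_i<\beta_{i+1}$, where $\beta_{n+1}=1$.
\end{itemize}
\end{lemma}

We call the SD test based on $(\gamma_i)_i$ the \emph{binomial SD test}. It can be run without solving (\ref{gamma}), since by (a) one simply proceeds as long as $a_{p_{i:n}}(i-1)\leqslant\alpha$. Part (c) shows that the numerical gain over $\beta_i$ is small. For $n=50$ and $\alpha=0.1$ the rounded values are as follows.
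\begin{center}
\begin{tabular}{c|ccccc}
$i$&1&2&10&40&50\\\hline
$\beta_i$&0.001996&0.004065&0.02381&0.2667&0.8333\\
$\gamma_i$&0.002105&0.004216&0.02410&0.2691&0.8475
\end{tabular}
\end{center}

\subsection{Control of the FDR}
The basic inequality is valid for arbitrary critical values.

\begin{theorem}\label{thm:gen}
Assume (BIA) or (M). Every SD test with $\alpha_n<1$ satisfies
\begin{align}\label{basic}
\E\left[\frac{1-V/R}{1-\hat a(\sigma)}\right]\geqslant1,
\end{align}
with equality under each DU$(n_1)$. In particular,
\[
\FDR\leqslant\max_{i\leqslant n}\frac{P(B_{\alpha_i}\geqslant i)}{P(B_{\alpha_i}\geqslant i-1)}.
\]
\end{theorem}

For the binomial SD test we have $\hat a(\sigma)=\alpha\1(R<n)$. This gives the answer to our question.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] Assume (BIA) or (M). Every SD test with $\alpha_i\leqslant\gamma_i$ for all $i$ satisfies
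\[
\FDR\leqslant\alpha-\alpha\frac{n_1}{n}P(R=n)\leqslant\alpha.
\]
\item[(b)] Under each DU$(n_1)$ the binomial SD test has
\begin{align}\label{exact}
\FDR=\alpha-\alpha\frac{n_1}{n}P(R=n).
\end{align}
\item[(c)] No other SD test satisfies (\ref{exact}) for all $n_1=0,\dots,n-1$.
\end{itemize}
\end{theorem}

\begin{remark}
(a) Consider the adjusted values $\frac{i\alpha}{n+b-i(1-\alpha)}$ of \cite{FDR09}. FDR control of their SD test was proved in \cite{GBS} for $b\geqslant1$. By Lemma \ref{lem:cv}(b) it holds for all $b\geqslant1-\alpha$.

(b) Positive regression dependence is not needed in Theorem \ref{thm:main}. However, the martingale property is required on $[0,1)$, whereas \cite{BJ} use it only at the critical values. Example \ref{ex:grid} shows that the latter would not suffice here.
\end{remark}

\subsection{Consequences under Dirac uniform configurations}
We now compare how much of the level the two tests leave unused. For $n_0\leqslant\alpha n$ no test can have an FDR above $n_0/n$ under DU$(n_1)$, so the case of interest is $n_0>\alpha n$.

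\begin{theorem}\label{thm:du}
Consider DU$(n_1)$.
\begin{itemize}
\item[(a)] The SD test based on $(\beta_i)_i$ has $\displaystyle\alpha-\FDR\geqslant\frac{\alpha^2(1-\alpha)}{n_1+3}$.
\item[(b)] Let $\alpha\leqslant\frac12$ and $\Delta=n_0-\alpha(n+1)\geqslant2$. The binomial SD test has
\[
0\leqslant\frac{\alpha-\FDR}{\alpha}\leqslant P(R=n)\leqslant\exp\Big(-\frac{\Delta^3}{16n^2}\Big).
\]
\end{itemize}
\end{theorem}

Thus the FDR of the binomial SD test tends to $\alpha$ exponentially fast, uniformly over $n_0\geqslant(\alpha+\varepsilon)n$. For the values $\beta_i$ the gap is at least of order $1/n$, and for fixed $n_1$ it does not vanish as $n\to\infty$.

\section{Limits for a further improvement of the power}\label{sec:lim}

\subsection{Most critical values are rigid}

\begin{theorem}\label{thm:rigid}
Let $R$ be the number of rejections of the binomial SD test.
\begin{itemize}
\item[(a)] Consider any multiple test which rejects all hypotheses rejected by the binomial SD test, and let $R'$ be its number of rejections. If its FDR is at most $\alpha$ under DU$(n_1)$, where $n_1\geqslant1$, then under this configuration
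\[
\E[R'-R]\leqslant\alpha nP(R=n).
\]
\item[(b)] Let $\alpha\leqslant\frac12$. Suppose that an SD test with critical values $d_i\geqslant\gamma_i$, $i\leqslant n$, has $\FDR\leqslant\alpha$ under all Dirac uniform configurations. Then $d_1=\gamma_1$ and
\[
d_i-\gamma_i\leqslant n^3\exp\Big(-\frac{(n-i-1)^3}{128\,n^2}\Big),\qquad 2\leqslant i\leqslant n-5.
\]
\end{itemize}
\end{theorem}

The bound in (b) is exponentially small for $i\leqslant(1-\varepsilon)n$. It is smaller than any given power of $1/n$ once $n-i\geqslant Cn^{2/3}(\log n)^{1/3}$ with $C$ large enough.

\subsection{The last critical values}
The exponent $2/3$ is sharp. Let $\phi_k$ be the SD test with critical values
\[
\gamma_1,\dots,\gamma_{n-k},1,\dots,1.
\]
It rejects all hypotheses as soon as the binomial SD test has rejected $n-k$ of them.

\begin{theorem}\label{thm:top}
\begin{itemize}
\item[(a)] If $k(k+1)\leqslant\alpha n$, then $\phi_k$ has $\FDR\leqslant\alpha$ under (BIA) and under (M).
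\item[(b)] The same holds if $\alpha\leqslant\frac12$ and $k\leqslant\frac1{16}(\alpha n)^{2/3}$.
\item[(c)] Fix $\alpha\leqslant\frac12$. For all large $n$ and all $k\geqslant5(\alpha n)^{2/3}$, the test $\phi_k$ has $\FDR>\alpha$ under some Dirac uniform configuration.
\end{itemize}
\end{theorem}

In particular, the binomial SD test is not exactly maximal among SD tests, and we do not claim this for $\phi_k$ either. The constants in (b) and (c) are not optimized. Since $\phi_k$ may reject p-values close to one, its purpose is mainly to locate the unused part of the level.

\section{Proofs and technical tools}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:cv}]
By (\ref{H}), for $r<n$ the map $t\mapsto H_t(r)$ increases strictly and continuously from $1$ to $\infty$. For $t>0$ the map $r\mapsto H_t(r)$ is strictly decreasing. This gives existence, uniqueness and (a). The values $\gamma_1$ and $\gamma_n$ follow from $H_t(0)=(1-t)^{-n}$ and $H_t(n-1)=1+q(t)/n$.

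Let $t=\gamma_i$ and $B=B_t$. The numbers $T_j=j(1-t)P(B=j)$ satisfy $T_{j+1}=(n-j)tP(B=j)$, so $T_j-T_{j+1}=(j-nt)P(B=j)$. Summation yields
\[
\E[(B-nt)\1(B\geqslant i)]=T_i=(n-i+1)\,tP(B=i-1).
\]
By (\ref{gamma}) we have $P(B=i-1)=P(B\geqslant i)/\rho$. Solving for $t$ gives
\[
\gamma_i=\frac{\alpha\,\E[B\mid B\geqslant i]}{n-(i-1)(1-\alpha)}.
\]
As $a_t(r)<\alpha$ for $r\geqslant i$, we get
\[
0\leqslant\E[B-i\mid B\geqslant i]=\sum_{l\geqslant1}P(B\geqslant i+l\mid B\geqslant i)<\sum_{l\geqslant1}\alpha^l=\rho.
\]
This proves (b). For $\alpha\leqslant\frac12$ we have $\rho\leqslant1$ and $n-(i-1)(1-\alpha)\geqslant n+1-(i+1)(1-\alpha)$, which gives (c).
\end{proof}

The proof of Theorem \ref{thm:gen} rests on three lemmas. The first concerns the exponential martingales of the uniform empirical process, which are classical for independent variables.

\begin{lemma}\label{lem:exp}
Under (BIA) or (M) the p-values can be realized together with a filtration $(\DF_t)_{t\in[0,1)}$ and an integer valued process $W$ such that the following holds. The false p-values are $\DF_0$-measurable, $V(\cdot)$ and $W$ are adapted, $W(0)=0$ and $V(t)\leqslant W(t)\leqslant n_0$. For all $w\geqslant0$ and $s\in\{0,\dots,n_1\}$,
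\begin{align}\label{expmart}
t\mapsto\Big(1+\frac{w}{1-t}\Big)^{n-s-W(t)}
\end{align}
is a sub-martingale. Under DU$(n_1)$ we may take $W(t)=V(t)$, and (\ref{expmart}) is a martingale for $s=n_1$.
\end{lemma}

\begin{proof}
Put $y_t=1+\frac{w}{1-t}$ and $L(t)=n_0-W(t)$. The factor $y_t^{n_1-s}$ is deterministic and non-decreasing, so it suffices to consider $y_t^{L(t)}$. For $t<u$ and $h=\frac{u-t}{1-t}$ note that $y_t=h+(1-h)y_u$.

Under (BIA) write $p_j=F_j^{-1}(U_j)$, $j\in I_0$. Here $F_j$ is the distribution function of $p_j$, and the $U_j$ are independent uniform variables which are independent of the false p-values. Let $W(t)=\sum_{j\in I_0}\1(U_j\leqslant t)$. Let $\DF_t$ be generated by the false p-values and by $\1(U_j\leqslant x)$, $x\leqslant t$, $j\in I_0$. Since $\{p_j\leqslant t\}=\{U_j\leqslant F_j(t)\}$ and $F_j(t)\leqslant t$, the process $V(\cdot)$ is adapted and bounded by $W$. Given $\DF_t$, the variable $L(u)$ is binomial with parameters $L(t)$ and $1-h$. Hence $\E[y_u^{L(u)}|\DF_t]=y_t^{L(t)}$. This also covers DU$(n_1)$.

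Under (M) let $W(t)=V(t)$. As $M(t)=n_0-\frac{L(t)}{1-t}$, the non-negative integer $X=L(t)-L(u)$ satisfies $\E[X|\DF_t]\leqslant hL(t)$. With $\theta=1-1/y_u$, Bernoulli's inequality gives
\[
\E[y_u^{L(u)}|\DF_t]=y_u^{L(t)}\E[(1-\theta)^X|\DF_t]\geqslant y_u^{L(t)}\big(1-\theta hL(t)\big).
\]
On the other hand,
\[
y_t^{L(t)}=y_u^{L(t)}(1-\theta h)^{L(t)}\leqslant y_u^{L(t)}\big(1-\theta hL(t)+n^2h^2\big).
\]
Thus $\E[y_u^{L(u)}|\DF_t]\geqslant y_t^{L(t)}-n^2y_u^nh^2$. Now split a fixed interval $[t,u]\subset[0,1)$ into $j$ equal parts and apply this bound to each part. The errors add up to $O(1/j)$, and $j\to\infty$ completes the proof.
\end{proof}

Put $G_t(r)=H_t(r)/r$ for $1\leqslant r\leqslant n$. On $\{0,\dots,n_1\}\times\{0,\dots,n_0\}$ define
\[
\Psi_t(s,v)=sG_t(s+v)\ \text{ for }s\geqslant1,\qquad\Psi_t(0,v)=(1-t)^{-n}\1(v=0).
\]
The random variable in (\ref{basic}) is then
\begin{align}\label{Z}
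Z:=\frac{1-V/R}{1-\hat a(\sigma)}=\Psi_\sigma(S(\sigma),V(\sigma)).
\end{align}
We call a function $\psi\geqslant0$ on this domain \emph{regular} if it is non-increasing in $v$ and has the following single crossing property: for $s<s'$ and $v<v'$,
\[
\psi(s,v)\leqslant\psi(s',v)\quad\text{implies}\quad\psi(s,v')\leqslant\psi(s',v').
\]

\begin{lemma}\label{lem:psi}
\begin{itemize}
\item[(a)] Let $g$ be positive, non-increasing and log-convex on $\{1,\dots,n\}$. If $\psi\geqslant0$ satisfies $\psi(s,v)=sg(s+v)$ for all $(s,v)\neq(0,0)$, then $\psi$ is regular.
\item[(b)] $G_t$ is positive, decreasing and log-convex. Hence $\Psi_t$ is regular.
\item[(c)] For each $s\leqslant n_1$ the process $\Psi_t(s,W(t))$ is a sub-martingale starting at $1$. Under DU$(n_1)$ it is a martingale for $s=n_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Monotonicity is clear. For $1\leqslant s<s'$ the ratio $g(s'+v)/g(s+v)$ is non-decreasing in $v$ by log-convexity. For $s=0$ we have $\psi(0,v')=0$ because $v'\geqslant1$.

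(b) Expanding the power and evaluating the beta integrals, we obtain
\[
r\int_0^1x^{r-1}\big(1+q(t)(1-x)\big)^{n-r}dx=\sum_{l=0}^{n-r}\binom{n-r}{l}\frac{r!\,l!}{(r+l)!}\,q(t)^l=H_t(r).
\]
With $w(x)=(1-x)/x$ this reads
\begin{align}\label{mix}
G_t(r)=\int_0^1x^{n-1}\Big(1+\frac{w(x)}{1-t}\Big)^{n-r}dx.
\end{align}
Therefore $G_t$ is decreasing, and it is log-convex by the Cauchy--Schwarz inequality.

(c) We have $\Psi_0(s,0)=1$. For $s\geqslant1$ combine (\ref{mix}), Lemma \ref{lem:exp} and Fubini's theorem. For $s=0$ observe that, as $w\to\infty$,
\[
w^{-n_0}\Big(1+\frac{w}{1-t}\Big)^{n_0-W(t)}\longrightarrow(1-t)^{-n_0}\1(W(t)=0),
\]
and that the convergence is bounded for fixed $t$. The limit is thus a sub-martingale, and a martingale under DU$(0)$. It remains to multiply by the non-decreasing factor $(1-t)^{-n_1}$.
\end{proof}

Lemma \ref{lem:psi}(c) keeps $s$ fixed, whereas (\ref{Z}) contains the random value $S(\sigma)$. The next lemma closes this gap. We write $W_i=W(\alpha_i)$.

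\begin{lemma}\label{lem:switch}
Assume (BIA) or (M). Consider an SD test and an index $N\leqslant n$ with $\alpha_N<1$, and put $J=(R+1)\wedge N$. Let $c$ be a constant and let $\psi_1,\dots,\psi_N$ be regular. Suppose that for each $s\leqslant n_1$ we have $\E[\psi_1(s,W_1)|\DF_0]\geqslant c$ and
\begin{align}\label{sub}
\E[\psi_{i+1}(s,W_{i+1})|\DF_{\alpha_i}]\geqslant\psi_i(s,W_i)\quad\text{on }\{s+W_i\geqslant i\},\quad1\leqslant i<N.
\end{align}
Then $Y=\psi_J(S(\alpha_J),V(\alpha_J))$ satisfies $\E[Y]\geqslant c$.
\end{lemma}

\begin{proof}
The vector $(S(\alpha_i))_{i\leqslant N}$ is $\DF_0$-measurable and takes finitely many values. After conditioning we may assume that it is a constant vector $s_1\leqslant\dots\leqslant s_N$. By backward induction we construct non-random integers $z_i\in[s_i,n_1]$ with
\begin{align}\label{ind}
\E[Y|\DF_{\alpha_i}]\geqslant\psi_i(z_i,W_i)\quad\text{on }\{J\geqslant i\}.
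\end{align}
The case $i=1$ then proves the lemma.

For $i=N$ take $z_N=s_N$ and use $V(\alpha_N)\leqslant W_N$. Now let $i<N$ and $b=i-1-s_i$. The event $\{J\geqslant i\}$ splits into two $\DF_{\alpha_i}$-measurable parts. On $\{J=i\}$ we have $V(\alpha_i)=b$, so
\begin{align}\label{stop}
W_i\geqslant b\quad\text{and}\quad Y=\psi_i(s_i,b).
\end{align}
On $\{J>i\}$ we have $V(\alpha_i)>b$ and hence $z_{i+1}+W_i\geqslant i$. There the induction hypothesis and (\ref{sub}) give
\begin{align}\label{go}
W_i>b\quad\text{and}\quad\E[Y|\DF_{\alpha_i}]\geqslant\psi_i(z_{i+1},W_i).
\end{align}
If $b\notin\{0,\dots,n_0\}$, then $\{J=i\}$ is empty and we take $z_i=z_{i+1}$. Otherwise there are two cases.

\emph{Case 1: $\psi_i(s_i,b)\geqslant\psi_i(z_{i+1},b)$.} Take $z_i=z_{i+1}$. On $\{J=i\}$, (\ref{stop}) and monotonicity yield $Y\geqslant\psi_i(z_i,b)\geqslant\psi_i(z_i,W_i)$. On $\{J>i\}$ use (\ref{go}).

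\emph{Case 2: $\psi_i(s_i,b)<\psi_i(z_{i+1},b)$.} Then $s_i<z_{i+1}$, and we take $z_i=s_i$. On $\{J=i\}$, (\ref{ind}) follows from (\ref{stop}) and monotonicity. On $\{J>i\}$ the single crossing property gives $\psi_i(z_{i+1},W_i)\geqslant\psi_i(s_i,W_i)$, and (\ref{ind}) follows from (\ref{go}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
By Lemma \ref{lem:psi} we can apply Lemma \ref{lem:switch} with $N=n$, $\psi_i=\Psi_{\alpha_i}$ and $c=1$. In view of (\ref{Z}) this gives $\E[Z]\geqslant1$. Under DU$(n_1)$ we have $Z=\Psi_\sigma(n_1,V(\sigma))$, and optional sampling gives $\E[Z]=1$. Finally, $\hat a(\sigma)=a_{\alpha_{R+1}}(R)$ for $R<n$ and $\hat a(\sigma)=0$ for $R=n$. Hence $1-V/R\geqslant(1-\max_ia_{\alpha_i}(i-1))Z$, which yields the FDR bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\alpha_i\leqslant\gamma_i$ for all $i$. On $\{R<n\}$ we have $\hat a(\sigma)\leqslant\alpha$. On $\{R=n\}$ we have $\hat a(\sigma)=0$ and $Z=n_1/n$. Thus
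\[
1-\frac VR\geqslant(1-\alpha)Z+\alpha\frac{n_1}{n}\1(R=n),
\]
with equality for the binomial SD test. Parts (a) and (b) now follow from Theorem \ref{thm:gen}.

For (c) let an SD test satisfy (\ref{exact}) for all $n_1$. For $n_1=n-1$ this reads $\alpha_n/n=\alpha-\alpha\alpha_n(n-1)/n$, so $\alpha_n=\gamma_n<1$. Under DU$(n_1)$ the equality $\E[Z]=1$ can be written as
\begin{align}\label{gap}
\alpha-\FDR=\E\big[Z(\alpha-\hat a(\sigma))\big].
\end{align}
Therefore (\ref{exact}) is equivalent to
\[
\sum_{r=n_1}^{n-1}\big(\alpha-a_{\alpha_{r+1}}(r)\big)\,\E[Z\1(R=r)]=0.
\]
Here $\E[Z\1(R=n_1)]>0$. Taking $n_1=n-1,\dots,0$ in turn, we find $\alpha_{n_1+1}=\gamma_{n_1+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:du}]
(a) We have $q(\beta_i)=\frac{i\alpha}{n+1-i}$. For $t=\beta_i$ and $r=i-1$, the factor with $j=1$ in (\ref{H}) equals $\alpha$, and the others are at most $\frac{i\alpha}{i+1}$. Hence $H_{\beta_i}(i-1)\leqslant1+\alpha/(1-\frac{i\alpha}{i+1})$, that is,
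\[
\alpha-a_{\beta_i}(i-1)\geqslant\frac{\alpha^2}{i+1+\alpha}.
\]
It follows that $\alpha-\hat a(\sigma)\geqslant\alpha^2/(R+3)$, also when $R=n$. Further, $\E[Z]=1$ and $ZR\leqslant n_1/(1-\alpha)$. By (\ref{gap}) and Jensen's inequality for the probability measure $Z\,dP$,
\[
\alpha-\FDR\geqslant\frac{\alpha^2}{\E[ZR]+3}\geqslant\frac{\alpha^2(1-\alpha)}{n_1+3}.
\]

(b) By (\ref{exact}) only the last inequality needs a proof. Choose an integer $l\in[\Delta/4,\Delta/2]$. If $R=n$, then $p_{n-l:n}\leqslant\gamma_{n-l}<\beta_{n+1-l}$, so at most $l$ p-values exceed $\beta_{n+1-l}$. Their number is binomial with mean
\[
\mu=\frac{n_0l}{\alpha(n+1)+(1-\alpha)l},\qquad\text{and}\qquad1-\frac l\mu=\frac{\Delta-(1-\alpha)l}{n_0}\geqslant\frac{\Delta-l}{n}>0.
\]
The Chernoff bound for the lower binomial tail gives
\[
P(R=n)\leqslant\exp\Big(-\frac\mu2\Big(1-\frac l\mu\Big)^2\Big)\leqslant\exp\Big(-\frac{l(\Delta-l)^2}{2n^2}\Big).
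\]
By the choice of $l$ we have $l(\Delta-l)^2\geqslant\Delta^3/8$.
\end{proof}

The next proof uses the formula of Daniels \cite{Da}: for $v$ independent uniform variables and $0\leqslant v\kappa\leqslant1$,
\begin{align}\label{daniels}
P(U_{l:v}\geqslant l\kappa\text{ for all }l\leqslant v)=1-v\kappa.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
(a) Both tests reject all false hypotheses. Their FDRs therefore differ by
\[
n_1\E\Big[\frac1R-\frac1{R'}\Big]\geqslant\frac{n_1}{n^2}\E[R'-R].
\]
By (\ref{exact}) this difference is at most $\alpha\frac{n_1}nP(R=n)$.

(b) Under DU$(0)$ the FDR equals $1-(1-d_1)^n$, so $d_1=\gamma_1$. Let $2\leqslant i\leqslant n-5$ and consider DU$(n_1)$ with $n_1=\lfloor(1-\alpha)i\rfloor\in[1,i-1]$. Put $m=n+1-i\geqslant6$ and $v=i-1-n_1$. Then $n_0=m+v$ and $\alpha i-1\leqslant v<\alpha i$. Let $A$ be the intersection of the following events:
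\begin{itemize}
\item[$A_1$:] exactly $v$ true p-values are at most $\beta_i$;
\item[$A_2$:] the $l$-th largest of these is at most $\beta_{i-l}$, for all $l\leqslant v$;
\item[$A_3$:] the other true p-values exceed $\gamma_i$.
\end{itemize}
On $A$ we have $R=i-1$.

Since $mq(\beta_i)=\alpha i\in(v,v+1]$, the number $v$ is a mode of the binomial distribution with parameters $n_0$ and $\beta_i$. Thus $P(A_1)\geqslant\frac1{n_0+1}\geqslant\frac1n$. Given $A_1$, the events $A_2$ and $A_3$ are independent. The right side of (\ref{beta}) is a convex function of $i$, so its tangent gives
\[
\beta_{i-l}\geqslant\beta_i(1-l\kappa),\qquad\kappa=\frac{n+1}{i(n+1-i(1-\alpha))}.
\]
Apply (\ref{daniels}) to the variables $1-p_j/\beta_i$ formed from the $v$ small true p-values. This yields
\[
P(A_2|A_1)\geqslant1-\alpha i\kappa=\frac{(1-\alpha)m}{n+1-i(1-\alpha)}\geqslant\frac{3}{n+1}.
\]
By Lemma \ref{lem:cv}(c),
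\[
P(A_3|A_1)\geqslant\Big(\frac{1-\beta_{i+1}}{1-\beta_i}\Big)^m\geqslant\Big(1-\frac1m\Big)^m\geqslant\frac14.
\]
Altogether $P(A)\geqslant\frac1{2n^2}$.

Given $A$, the $m$ large p-values are uniform on $(\gamma_i,1)$. If one of them is at most $d_i$, then the test based on $(d_j)_j$ makes $R'\geqslant i$ rejections. Part (a) therefore implies
\[
\frac{d_i-\gamma_i}{2n^2}\leqslant P(R'>R)\leqslant\frac n2P(R=n).
\]
Finally, $\Delta\geqslant(1-\alpha)(n-i)-\alpha\geqslant\frac{n-i-1}2\geqslant2$, and Theorem \ref{thm:du}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
We may assume $k\geqslant1$. Put $N=n-k$ and
\[
C=\{p_{j:n}\leqslant\gamma_j\text{ for all }j\leqslant N\}.
\]
In this proof $V$ and $R$ refer to $\phi_k$, so $1-V/R=n_1/n$ on $C$. Write $\Gamma_i=(1-\alpha)G_{\gamma_i}$. This function is decreasing and convex by Lemma \ref{lem:psi}(b). From (\ref{H}) we get $H_t(i-1)=1+(n+1-i)q(t)G_t(i)$. Together with $H_{\gamma_i}(i-1)=\frac1{1-\alpha}$ this gives, for $i\geqslant2$,
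\begin{align}\label{Gamma}
\Gamma_i(i-1)=\frac1{i-1},\qquad\Gamma_i(i)=\frac{\alpha}{(n+1-i)q(\gamma_i)},\qquad\Gamma_i(n)=\frac{1-\alpha}n.
\end{align}

(a) Here $N\geqslant2$. Apply Lemma \ref{lem:switch} with $\psi_i=(1-\alpha)\Psi_{\gamma_i}$ and $c=1-\alpha$. It suffices to show $Y\leqslant1-V/R$. Outside $C$ equality holds. Lemma \ref{lem:cv}(b) gives $q(\gamma_N)\geqslant\frac{N\alpha}{k+1-\alpha}$. On $C$ we have $R(\gamma_N)\geqslant N$ and therefore
\[
Y\leqslant n_1\Gamma_N(N)\leqslant n_1\frac{k+1-\alpha}{(k+1)(n-k)}\leqslant\frac{n_1}n.
\]
The last step uses $k(k+1)\leqslant\alpha n$.

\smallskip
(b) We keep the functions $\psi_i$ of part (a) up to some index near $N$ and then pass to flatter ones. The assumption means $64k^{3/2}\leqslant\alpha n$, and it implies $k\leqslant n/128$. Put
\[
w=\frac{\sqrt k}{\alpha(n+1)},\qquad y_m=1+\frac{w}{1-\gamma_{n+1-m}},\qquad f_m(l)=\frac{y_m^{\,l}}{y_{k+1}^{\,k}}
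\]
for $k+1\leqslant m\leqslant2k$. Then $kw\leqslant\frac1{64}$. Since $\frac1{1-\beta_i}=1-\alpha+\frac{\alpha(n+1)}{n+1-i}$, Lemma \ref{lem:cv}(c) yields
\begin{align}\label{ym}
\frac{\sqrt k}{m}\leqslant y_m-1-(1-\alpha)w\leqslant\frac{\sqrt k}{m-1}.
\end{align}
Hence $y_{k+1}\leqslant\frac94$ and $y_{2k}^2\geqslant y_{k+1}+\frac1{4k}$. Consequently
\[
f_{2k}(2k)\geqslant\Big(1+\frac1{9k}\Big)^k\geqslant\frac{10}9.
\]
Let $\varepsilon$ be the largest number with $\varepsilon(f_m(m)-1)\leqslant\frac m{n-m}$ for all $m\in\{k+1,\dots,2k\}$, and let $m^*$ be an index at which equality holds. The case $m=2k$ shows $0<\varepsilon\leqslant\frac{18k}{n-2k}<1$. The functions
\[
g_m(l)=\frac{1-\varepsilon+\varepsilon f_m(l)}n
\]
are positive, increasing and log-convex in $l$. They satisfy
\begin{align}\label{gm}
g_m(m)\leqslant\frac1{n-m},\qquad g_{m^*}(m^*)=\frac1{n-m^*},\qquad g_{k+1}(k)=\frac1n.
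\end{align}

Put $i^*=n+1-m^*\leqslant N$. We claim that
\begin{align}\label{comp}
\Gamma_{i^*}(n-l)\leqslant\frac1{n-m^*}-\frac{\alpha(m^*-l)}{nm^*}\leqslant g_{m^*}(l),\qquad l=0,\dots,m^*.
\end{align}
By (\ref{Gamma}) the first inequality holds for $l=0$ and $l=m^*$. It extends to the other $l$ by convexity. For the second inequality note that
\[
\varepsilon f_{m^*}(m^*)=\varepsilon+\frac{m^*}{n-m^*}\leqslant\frac{20k}{n-2k}\leqslant\frac{21k}n.
\]
Moreover, (\ref{ym}) gives $m^*\log y_{m^*}\leqslant2\sqrt k+2kw\leqslant3\sqrt k$. The derivative of $g_{m^*}$ thus satisfies
\[
g_{m^*}'(m^*)=\frac{\varepsilon f_{m^*}(m^*)\log y_{m^*}}n\leqslant\frac{63k^{3/2}}{n^2m^*}\leqslant\frac{\alpha}{nm^*}.
\]
As $g_{m^*}$ lies above its tangent at $m^*$, (\ref{comp}) follows.

Now define
\[
\psi_i(s,v)=\begin{cases}(1-\alpha)\Psi_{\gamma_i}(s,v),&i\leqslant i^*,\\ s\,g_{n+1-i}(n-s-v),&i^*<i\leqslant N.\end{cases}
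\]
These functions are regular by Lemma \ref{lem:psi}. Condition (\ref{sub}) holds for $i<i^*$ by Lemma \ref{lem:psi}(c) and for $i>i^*$ by Lemma \ref{lem:exp}. For $i=i^*<N$, Lemma \ref{lem:exp} bounds the left side of (\ref{sub}) from below by $s\,g_{m^*}(n-s-W_i)$. On $\{s+W_i\geqslant i\}$ this is at least $\psi_i(s,W_i)$ by (\ref{comp}). Lemma \ref{lem:switch} thus gives $\E[Y]\geqslant1-\alpha$.

It remains to check $Y\leqslant1-V/R$. Outside $C$ we have $J=R+1$. Then equality holds for $J\leqslant i^*$, and for $J>i^*$ the inequality is the first relation in (\ref{gm}). On $C$ we have $n-R(\gamma_N)\leqslant k$ and
\[
Y\leqslant n_1g_{k+1}(n-R(\gamma_N))\leqslant\frac{n_1}n,
\]
where (\ref{comp}) is used if $i^*=N$.

\smallskip
(c) Under DU$(n_1)$ with $n_1\geqslant1$ we have $V/R=1-n_1/R$, so the FDR of $\phi_k$ is non-decreasing in $k$. We may therefore take $k=\lceil5(\alpha n)^{2/3}\rceil$ and let $n\to\infty$. Choose $n_1$ such that
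\[
x:=n_1+1-(1-\alpha)N\sim\frac{2\alpha n}{\sqrt k},
\]
and consider DU$(n_1)$. With $D=n+1-(1-\alpha)N$ we have $n_0=D-x\sim D\sim\alpha n$.

Stop the martingale $(1-\alpha)\Psi_t(n_1,V(t))$ at $\gamma_J$, where $J=(R+1)\wedge N$. The stopped value has mean $1-\alpha$ and equals $1-V/R$ outside $C$. Hence
\begin{align}\label{excess}
\FDR-\alpha=n_1\,\E\Big[\Big(\Gamma_N(R(\gamma_N))-\frac1n\Big)\1(C)\Big].
\end{align}
Put $Q=R(\gamma_N)-N+1$ and $\delta=\Gamma_N(N-1)-\Gamma_N(N)\geqslant0$. On $C$ we have $Q\geqslant1$, and convexity gives $\Gamma_N(R(\gamma_N))\geqslant\frac1{N-1}-\delta Q$. So (\ref{excess}) implies
\begin{align}\label{excess2}
\frac{\FDR-\alpha}{n_1}\geqslant\frac k{n^2}P(C)-\delta\,\E|Q|.
\end{align}
We estimate $P(C)$, $\delta$ and $\E|Q|$ in turn.

If $C$ fails, then $R(\beta_i)\leqslant i-1$ for some $i\leqslant N$. For this $i$,
\[
M(\beta_i)=V(\beta_i)-q(\beta_i)\big(n-R(\beta_i)\big)\leqslant i-1-n_1-\alpha i\leqslant-x.
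\]
Doob's maximal inequality for the martingale $M$ yields
\[
1-P(C)\leqslant\frac{\E[M(\beta_N)^2]}{x^2}=\frac{n_0\alpha N}{(k+1)x^2}\longrightarrow\frac14.
\]

Lemma \ref{lem:cv}(b) gives $q(\gamma_N)\leqslant\frac{(N+\rho)\alpha}{k+1-\rho}$. By (\ref{Gamma}) and $\rho\leqslant2\alpha$,
\[
\delta\leqslant\frac1{N-1}-\frac1{N+\rho}+\frac{\rho}{(k+1)(N+\rho)}\leqslant(2+o(1))\frac{\alpha}{kn}.
\]

Finally, $k+1-Q$ is binomial with parameters $n_0=D-x$ and $1-\gamma_N$. By Lemma \ref{lem:cv}(c) we have $\frac kD\leqslant1-\gamma_N\leqslant\frac{k+1}D$. Thus $0\leqslant\E[Q]\leqslant1+kx/D\sim2\sqrt k$ and $\mathrm{Var}(Q)\leqslant k+1$. This gives $\E|Q|\leqslant(3+o(1))\sqrt k$.

The right side of (\ref{excess2}) is therefore at least
\[
\frac{\alpha}{n\sqrt k}\Big(\frac34\,5^{3/2}-6+o(1)\Big),
\]
which is positive for large $n$.
\end{proof}

\section*{Appendix. Examples concerning the martingale assumption}

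\begin{example}
Let the false p-values be independent of the true ones. The following two constructions from the Appendix of \cite{BJ} then satisfy (M).
\begin{itemize}
\item[(a)] The true p-values form blocks. They coincide within each block, and different blocks carry independent uniform variables.
\item[(b)] Let $X_i$, $i\in I_0$, be i.i.d.\ and independent of $X_0$, all with continuous distributions. Put $p_i=F(\min(X_i,X_0))$, where $F$ is the distribution function of the minimum.
\end{itemize}
Let $\DF_t$ be generated by the false p-values and by $\1(p_i\leqslant x)$, $x\leqslant t$, $i\in I_0$. In both cases $P(p_i>u|\DF_t)=\1(p_i>t)\frac{1-u}{1-t}$ for $i\in I_0$ and $t<u$. Hence $M$ is a martingale.
\end{example}

\begin{example}\label{ex:grid}
Let $n_0=n$ and $\alpha\leqslant\frac12$, so that $\alpha<n\gamma_1\leqslant-\log(1-\alpha)<1$. With probability $n\gamma_1$ select one index at random and draw its p-value uniformly from $(0,\gamma_1]$. Otherwise select no index. Draw all other p-values independently and uniformly from $(\gamma_1,1)$. Then each $p_i$ is uniform, and $M$ is a martingale on $\{0\}\cup[\gamma_1,1)$. This set contains all critical values of the binomial SD test. Nevertheless, its FDR equals $n\gamma_1>\alpha$.
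\end{example}

\end{document}
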